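# Instance Optimality in the Noise for Compressive Sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of the $s$ largest elements of a vector in $\mathbb R^d$ from $m$ Gaussian measurements, when the noise is an arbitrary unknown vector fixed independently of the sensing matrix. We construct one decoder, given only the data and $s$, whose guarantee adapts to every noise vector. Its error is controlled by a critical radius: the amount of Gaussian smoothing that raises the entropy of the noise by about $s\log\max(d,m)/m$, for every distribution that agrees with the noise on all intervals up to sampling error. We prove a matching lower bound. When $m\le d$ and $s\le d^{0.9}$, there is such a distribution under which an oracle that knows it, and has a constant fraction of the measurements, makes an error of the same order. No symmetry, moment, smoothness or shape condition is needed. The result is information-theoretic: the decoder is not computationally efficient.

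## 1 Introduction

In compressive sensing one observes
$$\mathbf y=U^\top\mathbf x_*+\mathbf e,$$
where $\mathbf x_*\in\mathbb R^d$ is the target and $\mathbf e\in\mathbb R^m$ is noise. Throughout, $U=[\mathbf u_1,\dots,\mathbf u_m]\in\mathbb R^{d\times m}$ has independent standard normal entries, and $\mathbf x_*,\mathbf e$ are fixed before $U$ is drawn. We write $\mathbf x^s$ for $\mathbf x$ with all but its $s$ largest elements, in magnitude, set to zero.

In this scaling, the homotopy algorithm of Zhang et al. (2015) estimates $\mathbf x_*^s$ with error
$$O\left(\sqrt{\frac{s\log d}{m}}\Big(\frac{\|\mathbf e\|_2}{\sqrt m}+\|\mathbf x_*-\mathbf x_*^s\|_2\Big)+\|(\mathbf x_*-\mathbf x_*^s)^s\|_2\right)\tag{1}$$
once $m\gtrsim s\log d$. They impose no model on $\mathbf e$, and they ask for a lower bound.

If the noise has no model, its norm says little about how hard the problem is. Consider an $s$-sparse target, $m\le d$, and three noise vectors of about the same norm. Gaussian entries allow error $\sqrt{s\log d/m}$. Uniform entries, as in quantization, allow error $s\log d/m$. Entries equal to $\pm1$ allow exact recovery. This raises two questions. Which property of a given noise vector determines the attainable error? Can one decoder attain that error without being told anything about the noise?

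We answer both. The relevant object is the *effective noise law* $Q$, the empirical distribution of the entries of $\mathbf e$ convolved with a centered Gaussian of standard deviation $\|\mathbf x_*-\mathbf x_*^s\|_2$. We define a critical radius $\Lambda(Q)$ through entropy increments and prove the following.

(i) One decoder has error $O\big(\Lambda(Q)+\|(\mathbf x_*-\mathbf x_*^s)^s\|_2\big)$ with high probability, for every $\mathbf x_*$ and $\mathbf e$.

(ii) For every $Q$, some law $F$ that matches $Q$ on all intervals up to sampling error forces error $\Omega(\Lambda(Q))$ on sparse targets. This holds even for a decoder that knows $F$, if it has $cm\log(ed/s)/\log\max(d,m)$ measurements. For $m\le d$ and $s\le d^{0.9}$, that is a constant fraction of $m$.

(iii) The bound contains (1) for Gaussian matrices with $m\le d$, the known rate for oblivious outliers, and the three rates above. When $s^3\gtrsim m\log m$, it also gives the two-point (Hellinger) rate, at level $s\log\max(d,m)/m$, for every unimodal noise density.

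Adaptation is possible for a simple reason. A decoder that guesses $\mathbf x_*^s$ to polynomial precision sees a sample of the noise. After a crude localization, a guess costs $O(s\log\max(d,m))$ nats, which is the order of information that sparse recovery needs anyway. The main work is to turn a sample of an arbitrary law into a test that extracts a constant fraction of the available Shannon information.

## 2 Related Work

For Gaussian noise, the order of the first term in (1) is known to be unimprovable (Raskutti et al., 2011; Price and Woodruff, 2011; Candès and Davenport, 2013), up to replacing $\log d$ by $\log(d/s)$. For fixed noise of which only an $\alpha$ fraction is small, Huber regression attains squared error of order $s\log d/(\alpha^2m)$ (d'Orsi et al., 2021). These results are optimal for the worst noise in a large class.

Adaptation to an unknown noise law goes back to Stone (1975) and Bickel (1982), who fix the law and the dimension and let the sample size grow. Feng et al. (2024) find the asymptotically best convex loss. Finite-sample results for symmetric location problems are given by Gupta et al. (2023) and Kao et al. (2024). Baraud et al. (2017) obtain Hellinger risk bounds for regression over families of error densities of controlled complexity.

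The closest work is that of Compton and Valiant (2025) and Compton and Schramm (2026). The first paper attains the two-point rate for a location parameter, up to polylogarithmic factors, over mixtures of symmetric log-concave laws with a common center. It also shows that this is impossible over all symmetric unimodal laws. The second studies finite-sample adaptive and heteroskedastic linear regression, including its computational side. Our theorems cover every noise vector and lose only constant factors in the sparse regime. They do not provide an efficient algorithm. The statistical query lower bound of Diakonikolas et al. (2025), for noise with an atom, suggests that efficiency has a statistical price in this generality.

Several ideas in the proofs have earlier sources.

- Least favorable members of a convex class come from Huber (1964). Minimizing a functional over a neighborhood of the empirical law comes from Donoho (1988).
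- Confidence sets based on interval counts appear in Rivera and Walther (2013). Compton and Valiant (2025) compare square roots of counts and bin likelihood ratios, as we do in Section 5.
- Estimation by tests follows Birgé (1983), and the reduction to linear functionals is as in Lugosi and Mendelson (2019).
- Our test statistics are e-values that use the known law of the covariates, in the spirit of Grünwald et al. (2024).
- The pilot estimator resembles the pairwise-difference estimators of Croux et al. (1994).

## 3 A Decoder that Adapts to Every Noise Vector

We describe the decoder first and then state its guarantees.

Put
$$N=\max(d,m),\qquad D=s\log N,\qquad \varepsilon=\sqrt{\log m/m}.$$
We assume that $m$ exceeds an absolute constant. The letters $c,C$ denote positive absolute constants that may change from line to line, and $G,G'$ are independent standard normal variables. We write $\mathcal N_r$ for the law of $rG$, $F_{+t}$ for the law $F$ shifted by $t$, and $P_{\mathbf z}$ for the empirical law of the entries of $\mathbf z$. The Hellinger distance is $h(F,F')=\|\sqrt{dF}-\sqrt{dF'}\|_2$. The *interval distance* is
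$$\delta(F,F')=\sup_I\big|\sqrt{F(I)}-\sqrt{F'(I)}\big|,$$
where $I$ ranges over all intervals, including points and half-lines. The empirical law of $m$ independent draws is within $O(\varepsilon)$ of their law in this distance (Lemma 1).

### 3.1 The Algorithm

For $r>0$ and a Lipschitz function $\psi$, define
$$\ell_\psi(z,g)=\psi(z)-\log \mathrm E\,e^{\psi(z-rg+rG)}.$$
If $g$ is standard normal and independent of $z-rg$, then conditioning on $z-rg$ gives
$$\mathrm E\,e^{\ell_\psi(z,g)}=1.\tag{2}$$
So a large sum of such terms is evidence against a regression slope of $r$, whatever the noise is. To measure the power of this test when the slope is zero, fix $\tau>0$ and put
$$\Gamma_\psi(a)=-\log \mathrm E\exp\big(-\tfrac12\ell_\psi(a+\tau G',G)\big).$$
Let $\Psi_{\tau,r}$ be the set of functions with $\psi(0)=0$ and Lipschitz constant at most $N/\min(\tau,r)$.

For a vector $\mathbf z$, let $W(\mathbf z)$ be the smallest $w$ such that there are $8s$ disjoint pairs of indices $\{i,j\}$ with $|z_i-z_j|\le w$. Let $\mathcal V$ be a union of $\frac12$-nets of the unit spheres of all $s$-dimensional coordinate subspaces, with $|\mathcal V|\le(5d)^s$. Then
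$$\|\mathbf x^s\|_2\le2\max_{\mathbf v\in\mathcal V}|\langle\mathbf v,\mathbf x\rangle|\quad\text{for all }\mathbf x.\tag{3}$$

**Algorithm 1.** The input is $U,\mathbf y,s$. The absolute constants $C_1,C_2$ are fixed in Section 4. If $m<100s$, return $0$. Otherwise draw disjoint blocks $T_0,T_1,T_2\subset[m]$ of size $m'=\lfloor m/3\rfloor$ uniformly at random, and independent standard normal variables $\xi_i,\zeta_i$. Write
$$z_i(\mathbf x,\omega)=y_i-\langle\mathbf u_i,\mathbf x\rangle+\omega\xi_i .$$

1. *Localize.* Let $\mathbf x_0$ minimize $W\big((z_i(\mathbf x,0))_{i\in T_0}\big)$ over $s$-sparse $\mathbf x$. Let $R$ be $N^5$ times the minimum. If $R=0$, return $\mathbf x_0$.

2. *Discretize.* Let $\gamma$ be the largest power of two not exceeding $RN^{-30}$. Let $\mathcal X$ be the set of $2s$-sparse points of $\gamma\mathbb Z^d$ within distance $3R$ of $\mathbf x_0$, and let $\Omega=\gamma\mathbb Z\cap[0,3R]$.

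3. *Learn tests.* Consider each $\mathbf x\in\mathcal X$, $\omega\in\Omega$, $\tau\in\Omega\setminus\{0\}$ and each power of two $r\in[RN^{-6},2R]$. Let $\hat Q$ be the empirical law of $(z_i(\mathbf x,\omega))_{i\in T_1}$ after rounding to $\gamma\mathbb Z$, and let
$$\mathcal C=\{F:\delta(F*\mathcal N_\tau,\hat Q)\le4C_1\varepsilon\}.$$
If $\mathcal C\neq\emptyset$, choose $\psi\in\Psi_{\tau,r}$ maximizing $\inf_{F\in\mathcal C}\int\Gamma_\psi\,dF$, and add $(\psi,r)$ to a list $\mathcal T$.

4. *Test.* For $\mathbf v\in\mathcal V$, reject a number $b$ if there are $(\psi,r)\in\mathcal T$, $\mathbf x\in\mathcal X$ and $\omega\in\Omega$ with $|b-\langle\mathbf v,\mathbf x\rangle|\ge r$ and
$$\sum_{i\in T_2}\ell_\psi\Big(z_i(\mathbf x,\omega),\ \kappa\langle\mathbf u_i,\mathbf v\rangle+\sqrt{1-\kappa^2}\,\zeta_i\Big)>C_2D,\qquad \kappa=\frac r{b-\langle\mathbf v,\mathbf x\rangle}.\tag{4}$$
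Let $b_{\mathbf v}$ be the infimum of the unrejected numbers within $R$ of $\langle\mathbf v,\mathbf x_0\rangle$. If there are none, let $b_{\mathbf v}=\langle\mathbf v,\mathbf x_0\rangle$.

5. *Combine.* Return $\hat{\mathbf x}\in\mathbb R^d$ minimizing $\max_{\mathbf v\in\mathcal V}|\langle\mathbf v,\hat{\mathbf x}\rangle-b_{\mathbf v}|$.

The minimum in Step 1 is attained, because it is the best of finitely many linear programs. The maximum in Step 3 is attained by Theorem 4. The triples $(\hat Q,\tau,r)$ range over a countable set, so the choice of $\psi$ raises no measurability issue.

### 3.2 Main Results

For a law $F$ and $r>0$, define the mutual information
$$\Delta(F,r)=I(G;\,Z+rG),\qquad Z\sim F\text{ independent of }G.$$
When the differential entropies are finite, $\Delta(F,r)=H(F*\mathcal N_r)-H(F)$.

Let $K$ be a large absolute constant, fixed in Section 4.1. Given $a>0$, call $r>0$ *admissible* for a law $Q$ if
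$$\Delta(F,r)\ge\frac{KD}m\quad\text{for every }F\text{ with }\delta\big(F,\,Q*\mathcal N_{r/N^5}\big)\le a\varepsilon.\tag{5}$$
The *critical radius* $\Lambda_a(Q)$ is the infimum of the admissible $r$, with $\inf\emptyset=\infty$.

**Theorem 1.** *There is an absolute constant $a_0$ with the following property. Fix any $\mathbf x_*\in\mathbb R^d$ and $\mathbf e\in\mathbb R^m$. Put $\sigma=\|\mathbf x_*-\mathbf x_*^s\|_2$ and $Q=P_{\mathbf e}*\mathcal N_\sigma$. With probability at least $1-1/m$, Algorithm 1 returns a vector satisfying*
$$\|(\hat{\mathbf x}-\mathbf x_*)^s\|_2\le12\,\Lambda_{a_0}(Q).$$

For the lower bound, consider $n$ Gaussian measurements with independent noise of a *known* law $F$. Let $\mathcal R_n(F)$ be the infimum of all $t$ for which some decoder has $\ell_2$ error at most $t$ with probability at least $0.95$, for every $s$-sparse target.

**Theorem 2.** *There is an absolute constant $c_0>0$ such that for every law $Q$, every $a>0$ and every $n\le c_0m\log(ed/s)/\log N$,*
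$$\sup\big\{\mathcal R_n(F):\ \delta(F,Q)\le2(a+3)\varepsilon\big\}\ \ge\ \tfrac18\Lambda_a(Q).$$

**Remark.** Some neighborhood of $Q$ is necessary in this comparison. Let $F$ be the empirical law of $M\gg m^2$ standard normal numbers. A decoder that knows $F$ can enumerate the possible noise vectors, and recovers a sparse target exactly once $m>2s$. But over the random choice of $F$, a sample of size $m$ is within total variation $m^2/M$ of Gaussian noise. Hence no single decoder matches the oracle for the true law itself on all laws.

### 3.3 A Post-processing Step

To estimate $\mathbf x_*^s$, keep the $s$ largest elements of $\hat{\mathbf x}$.

**Corollary 1.** *Let $n=\lfloor c_0m\log(ed/s)/\log N\rfloor$. In the setting of Theorem 1, with probability at least $1-1/m$,*
$$\begin{aligned}\|\hat{\mathbf x}^s-\mathbf x_*^s\|_2&\le36\,\Lambda_{a_0}(Q)+2\|(\mathbf x_*-\mathbf x_*^s)^s\|_2\\&\le288\sup_{\delta(F,Q)\le C\varepsilon}\mathcal R_n(F)+2\|(\mathbf x_*-\mathbf x_*^s)^s\|_2 .\end{aligned}$$

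*Proof.* Let $S$ and $\hat S$ index the $s$ largest elements of $\mathbf x_*$ and $\hat{\mathbf x}$, and let $\mathbf h=\hat{\mathbf x}-\mathbf x_*$. Then
$$\hat{\mathbf x}^s-\mathbf x_*^s=\mathbf h_{\hat S}+(\mathbf x_*)_{\hat S\setminus S}-(\mathbf x_*)_{S\setminus\hat S}.$$
The middle term has norm at most $\|(\mathbf x_*-\mathbf x_*^s)^s\|_2$. Since $\|\hat{\mathbf x}_{S\setminus\hat S}\|_2\le\|\hat{\mathbf x}_{\hat S\setminus S}\|_2$, the norm of the last term exceeds that of the middle term by at most $2\|\mathbf h^s\|_2$. Now apply Theorems 1 and 2. ∎

If $m\le d$ and $s\le d^{0.9}$, then $n$ is a constant fraction of $m$, up to rounding. For ordinary regression, where $s=d\le m$, it is of order $m/\log m$.

## 4 Analysis

We begin with elementary properties of $\delta$ and $\Delta$. Clearly $\delta$ satisfies the triangle inequality, is invariant under shifts, and is at most $h$. Its balls are convex. Write $\bar\Phi(t)=\Pr(G>t)$.

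**Lemma 1.**

*(a) $\delta(F*\mu,F'*\mu)\le\delta(F,F')$ for every law $\mu$.*

*(b) If a finite measure $\mu$ gives mass at most $p$ to every closed interval of length $\rho$, then $|\mu*\mathcal N_\rho(I)-\mu(I)|\le3p$ for every interval $I$.*

*(c) Let $m/4\le k\le m$. Suppose that $\mathbf z\in\mathbb R^k$ has independent entries whose laws average to $F$, or is drawn without replacement from a vector with empirical law $F$. Then $\delta(P_{\mathbf z},F)\le C_1\varepsilon$ with probability at least $1-m^{-2}$, for an absolute constant $C_1\ge1$.*

*Proof.* (a) The number $\sqrt{F*\mu(I)}$ is the $L^2(\mu)$ norm of $t\mapsto\sqrt{F(I-t)}$. Use the triangle inequality in $L^2(\mu)$.

(b) The quantity $|\Pr(z+\rho G\in I)-1_I(z)|$ is at most the sum of $\bar\Phi(|z-b|/\rho)$ over the endpoints $b$ of $I$. Its $\mu$-integral is at most $4p\sum_{j\ge0}\bar\Phi(j)\le3p$.

(c) For a fixed $I$, Bernstein's inequality gives $|\sqrt{P_{\mathbf z}(I)}-\sqrt{F(I)}|\le C\varepsilon$ with probability at least $1-m^{-5}$. It also applies without replacement (Hoeffding, 1963). Take a union bound over the $O(k^2)$ intervals whose endpoints are infinite or are $j/k$-quantiles of $F$. Every interval lies between two of these whose $F$-masses differ by at most $2/k$. ∎

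**Lemma 2.**

*(a) $\Delta(F,r)$ is convex in $F$, is nondecreasing in $r$, and does not increase when $F$ is convolved with another law. In particular, $\Delta(F*\mathcal N_\rho,r)\le\frac12\log(1+r^2/\rho^2)$.*

*(b) $\Delta(F,r)=\min_\nu\mathrm E\,\mathrm{KL}(F_{+rG}\|\nu)$, and the minimum is attained at $\nu=F*\mathcal N_r$.*

*(c) For a Borel set $A$ of Lebesgue measure $|A|$, we have $\Delta(F,r)\ge F(A)\log\frac{rF(A)}{e|A|}$.*

*(d) For every law $\nu$ and $|t|\le r$, we have $h^2(F,F_{+t})\le C\,\mathrm E\,h^2(F_{+rG},\nu)$. In particular, $h^2(F,F_{+t})\le C\Delta(F,r)$.*

*Proof.* Part (b), convexity and data processing are standard properties of mutual information. Monotonicity follows from the chain rule
$$\Delta\big(F,\sqrt{r^2+t^2}\big)=\Delta(F,r)+\Delta(F*\mathcal N_r,t).$$

For (c), put $Y=Z+rG$. The event $\{Y-rG\in A\}$ has probability $p=F(A)$ under the joint law of $(G,Y)$, and probability $q\le|A|/r$ under the product of its marginals. The binary divergence is at least $p\log(p/q)-p$.

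For (d), every $u$ satisfies $h(F,F_{+t})\le h(F_{+u},\nu)+h(F_{+(u+t)},\nu)$. Square this and average over $u\in[-r,r]$. The densities of $u$ and $u+t$ are at most a constant times that of $rG$. The last claim follows from (b) and $h^2\le\mathrm{KL}$. ∎

### 4.1 Proof of Theorem 1

Set $a_0=7C_1$. The proof rests on two theorems. Theorem 3 says that Step 1 finds the target up to a polynomial multiple of the critical radius. Theorem 4 says that one test is powerful against a whole convex class of noise laws.

**Theorem 3.** *Let $r$ be admissible for $Q$ with $a=a_0$, and let $K\ge600$. Then $m\ge100s$, and with probability at least $1-3m^{-2}$,*
$$\|\mathbf x_0-\mathbf x_*\|_2\le R\le N^6r.$$

**Theorem 4.** *For all $\tau,r>0$ and every nonempty convex set $\mathcal C$ of laws,*
$$\max_{\psi\in\Psi_{\tau,r}}\ \inf_{F\in\mathcal C}\int\Gamma_\psi\,dF\ \ge\ c\inf_{F\in\mathcal C}\Delta(F*\mathcal N_\tau,r)-\frac C{N^2}.$$

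Fix an admissible $r$. We show that the error is at most $12r$ with probability at least $1-1/m$. Letting $r$ decrease to $\Lambda_{a_0}(Q)$ through admissible values then proves the theorem.

We work on the event of Theorem 3. If $R=0$ the output is exact, so assume $R>0$. Since $\mathbf x_0$ is $s$-sparse, $\sigma\le R$. Each of $\mathcal V,\mathcal X,\Omega,\mathcal T$ has at most $e^{CD}$ elements, and none of them depends on the data in $T_2$. Write $P_j$ for the empirical law of $(e_i)_{i\in T_j}$. By Lemma 1(c), we may assume $\delta(P_j,P_{\mathbf e})\le C_1\varepsilon$ for each $j$.

**The true values are not rejected.** Condition on the blocks and on the data in $T_0\cup T_1$. Consider one instance of (4), with test $(\psi,r')$ and $b=\langle\mathbf v,\mathbf x_*\rangle$. The two arguments $z_i,g_i$ of $\ell_\psi$ are jointly Gaussian, $g_i$ is standard normal, and their covariance is $\kappa\langle\mathbf v,\mathbf x_*-\mathbf x\rangle=r'$. Hence $g_i$ is independent of $z_i-r'g_i$.

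By (2) and Markov's inequality, (4) holds with probability at most $e^{-C_2D}$. Fix $C_2$ so that the union bound over all instances is at most $N^{-2}$. Outside this event, no true value is rejected.

If $r>R$, it follows that $|b_{\mathbf v}-\langle\mathbf v,\mathbf x_*\rangle|\le2R\le3r$ for all $\mathbf v$. We next prove the same bound when $RN^{-6}\le r\le R$.

**The list contains a powerful test.** Let $r'\in[r,2r)$ be a power of two, and let $\rho=r/N^5\ge RN^{-11}$. Choose $\tau\in\Omega$ with
$$\sigma^2+\rho^2/4\le\tau^2\le\sigma^2+\rho^2 .$$
This is possible because the permitted range of $\tau$ has length at least $RN^{-22}/4>\gamma$. Put $Q_\tau=P_{\mathbf e}*\mathcal N_\tau$.

Let $\mathbf x\in\mathcal X$ and $\omega\in\Omega$ be roundings of $\mathbf x_*^s$ and $\sqrt{\tau^2-\sigma^2}$. Given the blocks and the data in $T_0$, the residuals $z_i(\mathbf x,\omega)$, $i\in T_1$, are independent Gaussians. Their means are $e_i$, and their common standard deviation is within $N\gamma$ of $\tau$.

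Since $\gamma/\tau\le2N^{-19}$, this discrepancy and the rounding together move their average law by less than $\varepsilon$ in $\delta$. By Lemma 1(a,c), with probability at least $1-m^{-2}$,
$$\delta(\hat Q,Q_\tau)\le3C_1\varepsilon.$$

Let $\mathcal C$ be the class formed from these choices in Step 3. Then $P_2\in\mathcal C$, and every $F\in\mathcal C$ satisfies $\delta(F*\mathcal N_\tau,Q_\tau)\le a_0\varepsilon$. A further Gaussian convolution turns $Q_\tau$ into $Q*\mathcal N_\rho$. So (5) and Lemmas 1(a) and 2(a) give $\Delta(F*\mathcal N_\tau,r')\ge KD/m$ for all $F\in\mathcal C$. By Theorem 4, the list contains a test $(\psi,r')$ with
$$\sum_{i\in T_2}\Gamma_\psi(e_i)\ge cKD-C.\tag{6}$$
The Lipschitz constant of $\psi$ is at most $2N^{12}/R$.

**Distant values are rejected.** Condition again on the blocks and on $T_0\cup T_1$. Fix $\mathbf v\in\mathcal V$ and put
$$\beta=\langle\mathbf v,\mathbf x_*-\mathbf x_*^s\rangle,\qquad\mathbf x^\circ=\mathbf x_*^s+\beta\mathbf v,\qquad\omega^\circ=\sqrt{\tau^2-\sigma^2+\beta^2}.$$
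The vector $\mathbf x_*-\mathbf x^\circ$ is orthogonal to $\mathbf v$ and has squared norm $\sigma^2-\beta^2$. Thus $z_i(\mathbf x^\circ,\omega^\circ)$ has the law of $e_i+\tau G'$. For each angle $\phi$, it is independent of the standard normal variable
$$g_i(\phi)=\cos\phi\,\langle\mathbf u_i,\mathbf v\rangle+\sin\phi\,\zeta_i.$$
Let $S(\phi)=\sum_{i\in T_2}\ell_\psi\big(z_i(\mathbf x^\circ,\omega^\circ),g_i(\phi)\big)$. By (6) and Markov's inequality for $e^{-S(\phi)/2}$,
$$\Pr\big(S(\phi)\le(C_2+1)D\big)\le\exp\big((C_2+1)D/2-cKD+C\big).$$
Fix $K\ge600$ so large that the union bound over $\mathcal V$ and $N^{20}$ equally spaced angles in $[0,\pi]$ is at most $N^{-2}$.

With probability at least $1-N^{-2}$, all of $\|\mathbf u_i\|_2$, $|\xi_i|$ and $|\zeta_i|$ are at most $N$. Rounding $(\mathbf x^\circ,\omega^\circ)$ to a point $(\mathbf x,\omega)\in\mathcal X\times\Omega$ then changes each residual by at most $2RN^{-28}$. Moving from any angle to the nearest grid angle changes $r'g_i$ by at most $CRN^{-19}$.

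The second term of $\ell_\psi$, as a function of $z-r'g$, has the same Lipschitz bound as $\psi$. So the sum changes by at most $CN^{-6}<D$. Therefore (4) holds for every $b$ with $|b-\langle\mathbf v,\mathbf x\rangle|\ge r'$. Also $|\langle\mathbf v,\mathbf x-\mathbf x_*\rangle|\le\sqrt{2s}\,\gamma\le r$. Hence $|b_{\mathbf v}-\langle\mathbf v,\mathbf x_*\rangle|\le3r$.

**Conclusion.** In both cases Step 5 gives $\max_{\mathbf v}|\langle\mathbf v,\hat{\mathbf x}-\mathbf x_*\rangle|\le6r$, and (3) gives the bound $12r$. The excluded events have total probability $O(m^{-2})\le1/m$. ∎

### 4.2 Proof of Theorem 3

Put $\rho=r/N^5$. Taking $F=Q*\mathcal N_\rho$ in (5) and using Lemma 2(a) gives $KD/m\le6\log N$. Thus $m\ge100s$.

**The first inequality.** Fix $8s$ disjoint pairs in $T_0$ and a support $S$ of size $s$. There are at most $N^{17s}$ such choices. Let $V$ be the span of $\mathbf x_*$ and the coordinate vectors in $S$, and let $p=\dim V\le2s$.

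For $\mathbf x$ supported on $S$, the vector of residual differences over the pairs is $\mathbf b+\sqrt2B(\mathbf x_*-\mathbf x)$. Here $\mathbf b\in\mathbb R^{8s}$ is fixed and $B$ is a standard Gaussian matrix. Project onto a hyperplane orthogonal to $\mathbf b$. This shows that the norm of the vector is at least $\sqrt2\,s_{\min}(B')\|\mathbf x_*-\mathbf x\|_2$, where $B'$ is a standard Gaussian $(8s-1)\times p$ matrix.

The smallest singular value $s_{\min}(B')$ is at least $p^{-1/2}$ times the smallest distance from a column to the span of the other columns. Each such distance has the $\chi$ distribution with $8s-p\ge6s$ degrees of freedom. It is therefore below $N^{-4}$ with probability at most $N^{-24s}$.

The union bound is $2sN^{-7s}\le m^{-2}$. Outside this event, every $s$-sparse $\mathbf x$ satisfies
$$\|\mathbf x_*-\mathbf x\|_2\le\sqrt8\,sN^4\,W\big((z_i(\mathbf x,0))_{i\in T_0}\big).$$
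In particular, $\|\mathbf x_0-\mathbf x_*\|_2\le R$.

**The second inequality.** Let $\mathbf z=(z_i(\mathbf x_*^s,0))_{i\in T_0}$. By Lemma 1(a,c), $\delta(P_{\mathbf z},Q)\le2C_1\varepsilon$ with probability at least $1-2m^{-2}$. It suffices to show that $W(\mathbf z)\le Nr$ on this event.

Suppose not, and remove a maximal family of disjoint pairs at distance at most $Nr$. This removes fewer than $16s$ entries, and the remaining entries are more than $Nr$ apart. Write $P_{\mathbf z}=\mu_1+\mu_2$ for the removed and remaining parts, and put
$$F=(\mu_1+\mu_2*\mathcal N_{Nr})*\mathcal N_\rho.$$
Lemma 1(a,b) gives $\delta(F,Q*\mathcal N_\rho)\le2C_1\varepsilon+\sqrt{3/m'}\le a_0\varepsilon$. Lemma 2(a) gives
$$\Delta(F,r)\le\frac{16s}{m'}\,6\log N+\frac1{2N^2}<\frac{400D}m.$$
This contradicts (5). ∎

### 4.3 Proof of Theorem 4

The set $\Psi_{\tau,r}$ is convex, and it is compact under locally uniform convergence. On this set $|\ell_\psi(z,g)|$ is bounded by a fixed affine function of $|g|$. Thus $\Gamma_\psi$ is uniformly bounded, and $\int\Gamma_\psi\,dF$ is continuous in $\psi$ by dominated convergence.

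By Hölder's inequality, $\ell_\psi$ is concave in $\psi$, and $\Gamma_\psi$ is a concave nondecreasing functional of $\ell_\psi$. So $\int\Gamma_\psi\,dF$ is concave in $\psi$ and affine in $F$.

We use the minimax theorem of Fan (1953): max and inf may be exchanged for a function that is continuous and concave on a compact convex set in one variable, and affine on a convex set in the other. It is therefore enough to treat a single law $F$.

Let $A\sim F$ be independent of $G,G'$, and let $f$ be the density of $Z=A+\tau G'$. Put
$$\Delta=\Delta(F*\mathcal N_\tau,r),\qquad\eta=\sup_{|t|\le r}h(f,f_{+t}),\qquad\lambda=\min(\tau,r).$$
We construct two tests. The first gains a constant fraction of $\eta^2$. The second gains the part of $\Delta$ that comes from narrow peaks of $f$, which the Hellinger distance undercounts.

**Laplace smoothing.** Let $k_b(t)=e^{-|t|/b}/(2b)$ and $f_b=f*k_b$. Then $\log f_b$ is $(1/b)$-Lipschitz. Because $f$ is a Gaussian mixture, $f(z+t)+f(z-t)\ge2e^{-t^2/(2\tau^2)}f(z)$. Jensen's inequality gives
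$$f\le e\,f_b\qquad(b\le\tau).\tag{7}$$
The triangle inequality gives $h(f,f_{+t})\le(1+|t|/r)\eta$. By convexity of $h^2$,
$$h^2(f,f_b)\le5\eta^2\quad(b\le r),\qquad\mathrm E\,h^2(f,f_{+rG})\le4\eta^2.\tag{8}$$

We also have
$$k_b*\mathcal N_r\le Ck_r\qquad(b\le r).\tag{9}$$
For $b\ge r/2$, use $k_b\le2k_r$ and $k_r(t-u)\le e^{|u|/r}k_r(t)$. For $b<r/2$, bound the density of $\mathcal N_r$ by $Ck_r$, and use the same inequality together with $\int e^{|u|/r}k_b(u)\,du\le2$.

**A bound for any test.** Let $q=f_b$ with $\lambda/N\le b\le\lambda$, and let $\psi=\log q-\log q(0)\in\Psi_{\tau,r}$. Put
$$u(z,g)=e^{-\ell_\psi(z,g)/2}=\sqrt{\frac{(q*\mathcal N_r)(z-rg)}{q(z)}},\qquad\eta_q^2=\mathrm E\int q(z)\big(u(z,G)-1\big)^2dz.$$
Then $\eta_q^2=\mathrm E\,h^2(q_{+rG},q*\mathcal N_r)$ and $\mathrm E\int qu\,dz=1-\eta_q^2/2$. By (7), $\int(f-q)^2/q\le8h^2(f,q)$. The Cauchy–Schwarz inequality now gives
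$$\mathrm E\,u(Z,G)=1-\frac{\eta_q^2}2+\mathrm E\int(f-q)(u-1)\,dz\le1-\frac{\eta_q^2}4+8h^2(f,q).$$
Let $M=\mathrm E[u(Z,G)\mid A]$, so that $\Gamma_\psi(A)=-\log M$. We obtain
$$\int\Gamma_\psi\,dF\ge\frac{\eta_q^2}4-8h^2(f,q)+\mathrm E[M-1-\log M].\tag{10}$$
The quantity $M-1-\log M$ is nonnegative.

**The first test.** Take $b=\lambda/N$ and call the resulting function $\psi_1$. Since $h^2(f,f_{+t})\le t^2/(4\tau^2)$, we have $h(f,q)\le1/N$. Lemma 2(d), applied to $q$, gives $\eta\le C\eta_q+2/N$. By (10),
$$\eta^2\le C\int\Gamma_{\psi_1}dF+\frac C{N^2}.\tag{11}$$

**An upper bound on $\Delta$.** Define
$$X=\log\frac{f_\lambda(Z)}{f_r(Z-rG)},\qquad Y=\log\frac{f(Z)}{f_r(Z-rG)}.$$
Lemma 2(b) gives $\Delta\le\mathrm EY$, and (7) gives $Y\le X+1$.

Let $\varphi$ be the standard normal density. By (8), the three densities $f(z)\varphi(g)$, $f_\lambda(z)\varphi(g)$ and $f_r(z-rg)\varphi(g)$ are within Hellinger distance $C\eta$ of one another. On $\{X>1\}$, the second exceeds the third by a factor of at least $e$, so it gives this set mass at most $C\eta^2$. Using (7) once more,
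$$\mathrm E\,e^{-Y}=1,\qquad\mathrm E(1-e^{-Y/2})^2\le C\eta^2,\qquad\Pr(X>1)\le C\eta^2.\tag{12}$$
For each $t\ge1$ there is a constant $C_t$ such that
$$y-1+e^{-y}\le C_t(1-e^{-y/2})^2+(y-1-t)_+\quad\text{for all real }y.$$
Taking expectations at $y=Y$, and enlarging $C_t$, yields
$$\Delta\le C_t\eta^2+\mathrm E(X-t)_+.\tag{13}$$

Next, let $X'$ be any $L$-Lipschitz function of a standard Gaussian vector, with median $\mu$. We claim that
$$\mathrm E(X'-t)_+\le(\mu-t)_++2L\Pr(X'>t).\tag{14}$$
The Gaussian isoperimetric inequality (see Ledoux, 2001) states that $\Pr(X'>t)=\bar\Phi(z)$ implies $\Pr(X'>t+Lw)\le\bar\Phi(z+w)$ for $w\ge0$. If $\mu\le t$, then $z\ge0$ and $\bar\Phi(z+w)\le\bar\Phi(z)e^{-w^2/2}$. Integrating over $w$ proves (14). If $\mu>t$, use $\mathrm E(X'-\mu)_+\le L$ and $\Pr(X'>t)\ge1/2$.

Suppose first that $\tau>r$, so that $\lambda=r$. Given $Z$, the variable $X$ is a 1-Lipschitz function of $G$ with $|X|\le|G|$. Its conditional median is at most 1. Then (12)–(14) with $t=1$ give $\Delta\le C\eta^2$, and (11) finishes the proof.

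**The second test.** Now suppose that $\tau\le r$, so that $\lambda=\tau$. Given $A$, the variable $X$ is a 3-Lipschitz function of $(G',G)$. Let $\mu(A)$ be its conditional median.

Take $b=\lambda$ and call the resulting function $\psi_2$. By (9), $u(Z,G)\le Ce^{-X/2}$. Gaussian concentration gives $M\le C'e^{-\mu(A)/2}$ for an absolute constant $C'\ge1$. With $t=2+2\log C'$, it follows that
$$M-1-\log M\ge\tfrac12(\mu(A)-t)_+.$$
Apply (14) conditionally on $A$. Then (12), (13), (8) and (10) give
$$\Delta\le C\eta^2+\mathrm E(\mu(A)-t)_+\le C\eta^2+2\int\Gamma_{\psi_2}dF.$$
Together with (11), this gives $\Delta\le C\max_\psi\int\Gamma_\psi\,dF+C/N^2$. ∎

### 4.4 Proof of Theorem 2

Definition (5) involves a slightly blurred version of $Q$. The next lemma removes the blur by changing the law on a set of small probability.

**Lemma 3.** *Suppose that $r$ is not admissible for $Q$. Then there are laws $F,F'$ that agree outside a Borel set $A$ and satisfy*
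$$\Delta(F,r)<\frac{KD}m,\qquad F(A)=F'(A)\le\frac{Ks}m,\qquad\delta(F',Q)\le2(a+3)\varepsilon.$$
*The set $A$ contains every atom of $Q$ of mass greater than $1/m$.*

*Proof.* Let $\rho=r/N^5$, and take $F$ violating (5). Call a cell $[j\rho,(j+1)\rho)$ heavy if its $Q$-mass exceeds $1/m$. Let $A$ be the open $N\rho$-neighborhood of the union of the heavy cells. Then $|A|\le m(2N+1)\rho\le3r/N^3$. If $F(A)\ge1/m$, Lemma 2(c) gives $\Delta(F,r)\ge F(A)\log N$. In either case $F(A)\le Ks/m$.

Call an interval clean if neither endpoint lies in $A$. For a clean interval $I$, apply Lemma 1(b) to the part of $Q$ outside the heavy cells. The remaining part lies at distance at least $N\rho$ from the endpoints. Hence
$$|Q*\mathcal N_\rho(I)-Q(I)|\le6/m+2\bar\Phi(N)\le7/m,$$
and so $|\sqrt{F(I)}-\sqrt{Q(I)}|\le(a+3)\varepsilon$.

Each component $J$ of $A$ is clean and has $Q(J)>0$. Let $F'$ equal $F$ outside $A$, and equal $\frac{F(J)}{Q(J)}Q$ on each component $J$. Then $F'(I)=F(I)$ for clean $I$. For an interval $I\subset J$,
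$$\big|\sqrt{F'(I)}-\sqrt{Q(I)}\big|=\sqrt{Q(I)/Q(J)}\,\big|\sqrt{F(J)}-\sqrt{Q(J)}\big|\le(a+3)\varepsilon.$$
Every interval is a disjoint union of at most three intervals of these two kinds. Therefore $\delta(F',Q)\le\sqrt3(a+3)\varepsilon$. ∎

Fix $0<r<\Lambda_a(Q)$, and take $F,F',A$ from Lemma 3. It suffices to show that $\mathcal R_n(F')\ge r/8$.

Let $\alpha=F(A)$, and let $F^0$ be $F$ conditioned on the complement of $A$. (If $\alpha=1$, omit the terms involving $F^0$.) Revealing whether the noise lies in $A$ increases a mutual information by at most the binary entropy of $\alpha$, which is at most $2KD/m$. Thus
$$(1-\alpha)\Delta(F^0,r)\le3KD/m.\tag{15}$$

**The prior.** By the Varshamov–Gilbert bound (see Raskutti et al., 2011, for the sparse form), there is a set $\mathcal P$ of $s$-sparse unit vectors with pairwise distances at least $1/2$ and
$$\log|\mathcal P|\ge\max\{\log2,\ cs\log(ed/s)\}.$$
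Draw $\mathbf v$ uniformly from $\mathcal P$, and let $S$ be a set of size $s$, determined by $\mathbf v$, that contains its support. Let $\mathbf w$ be a standard Gaussian vector on $S$, conditioned on $\|\mathbf w\|_2\le2\sqrt s$. The conditioning event has probability at least $3/4$. Put
$$\mathbf x=\frac{3r}4\mathbf v+\frac r{64\sqrt s}\mathbf w.$$
Then $\mathbf x$ is $s$-sparse and $r/2\le\|\mathbf x\|_2\le r$. Any estimate within $r/8$ of $\mathbf x$ determines $\mathbf v$. The perturbation $\mathbf w$ prevents a few noiseless measurements from revealing $\mathbf v$.

**The information in the measurements.** Draw the noise from $F'$. Condition on the set $T$ of indices whose noise lies in $A$, and let $k=|T|$. Suppose that $1\le k\le s$.

By data processing, $I(\mathbf v;\mathbf y_T\mid U)\le I(\mathbf v;U_T^\top\mathbf x\mid U)$. The entropy of $U_T^\top\mathbf x$ is at most $\frac k2\log(2\pi er^2)$. Given $U$ and $\mathbf v$, its density is at most
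$$\tfrac43\,(2\pi)^{-k/2}\det\Big(\frac{r^2}{64^2s}BB^\top\Big)^{-1/2},$$
where $B$ is the $k\times s$ submatrix of $U^\top$ indexed by $T$ and $S$. The determinant of $BB^\top$ is distributed as a product of $k$ chi-square variables, each with at least one degree of freedom. So $\mathrm E\log\det BB^\top\ge-Ck$, and
$$I(\mathbf v;\mathbf y_T\mid U)\le Ck\log N.$$
This also holds for $k=0$.

For the other measurements, use the reference law $\nu=F^0*\mathcal N_r$. The density of $\|\mathbf x\|_2G$ is at most twice that of $rG$. By the variational bound on mutual information and Lemma 2(b),
$$I(\mathbf v;\mathbf y_{T^c}\mid U,\mathbf y_T)\le(n-k)\,\mathrm E\,\mathrm{KL}\big(F^0_{+\|\mathbf x\|_2G}\,\big\|\,\nu\big)\le2(n-k)\Delta(F^0,r).$$

By (15) and $\alpha\le Ks/m$, the quantity $Ck\log N+2(n-k)\Delta(F^0,r)$ has expectation at most
$$CnKD/m\le Cc_0Ks\log(ed/s).$$
Take $c_0$ small. By Markov's inequality, with probability at least $0.99$ this quantity is below $0.4\log|\mathcal P|$ and is small enough to force $k\le s$. For such $T$, Fano's inequality shows that every guess of $\mathbf v$ is wrong with probability at least $0.1$.

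Hence every decoder errs by more than $r/8$ with probability at least $0.099$ under the prior. This proves $\mathcal R_n(F')\ge r/8$. ∎

## 5 Explicit Rates

We now bound the critical radius in concrete cases. If $\mathbf x_*$ is $s$-sparse and the noise entries are independent with law $P$, Lemma 1 gives $\Lambda_{a_0}(P_{\mathbf e})\le\Lambda_{a_0+C_1}(P)$ with probability at least $1-m^{-2}$. So the bounds below apply to both fixed and random noise.

Put $\eta=D/m$. Define the two-point rate of $P$ by
$$t_P(u)=\inf\{t>0:h^2(P,P_{+t})\ge u\}.$$
For a partition $\pi$ of the line into intervals, let $h_\pi$ be the Hellinger distance between the binned laws.

**Theorem 5.** *For each $a>0$ there is a constant $C_a$ such that every law $P$ satisfies the following.*

*(i) If $t>0$ and $h_\pi^2(P,P_{+t})\ge C_a\eta$ for some partition into at most $3s$ intervals, then $\Lambda_a(P)\le t$.*

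*(ii) If the atoms of $P$ of mass at least $C_a\log m/m$ have total mass at least $C_as/m$, then $\Lambda_a(P)=0$.*

*(iii) If $P$ has a density $p$, then $\Lambda_a(P)\le t_P(C_a\eta)$ under either of these conditions:*

- *every set $\{z:p(z-t)>\lambda p(z)\}$, for $t,\lambda>0$, is a union of at most $J$ intervals, and $s\ge CJ\log m$;*
- *$p$ is unimodal and $s^3\ge Cm\log m$.*

*Proof.* (i) Suppose that $t$ is not admissible, and take $F,F'$ from Lemma 3. By the triangle inequality and Lemma 2(d),
$$h_\pi(P,P_{+t})\le2\sqrt{3s}\,\delta(P,F')+2h(F',F)+h(F,F_{+t})\le C(a+3)\sqrt\eta.$$
This contradicts the hypothesis when $C_a$ is large.

(ii) Suppose that some $r$ is not admissible. For large $C_a$, the law $F'$ of Lemma 3 retains at least a quarter of the mass of each of these atoms. They all lie in $A$, which contradicts $F'(A)\le Ks/m$.

(iii) We may assume $\eta\le1$. By (i), it suffices to find for each $t>0$ a partition into at most $3s$ intervals with
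$$h^2(P,P_{+t})\le Ch_\pi^2(P,P_{+t})+C\eta.$$
Let $L=\log(p_{+t}/p)$. Consider a bin on which $L$ has constant sign, and on which $|L|$ either stays in $[u,2u]$ for some $u\le1$ or stays at least $\log 2$. The logarithm of the ratio of the bin masses obeys the same bounds. So this bin contributes comparable amounts to $h^2$ and $h_\pi^2$.

Under the first condition, cut the line at the levels $L=\pm2^j/m$, for $0\le j\le\lceil\log_2m\rceil$. This gives $O(J\log m)$ bins. Those with $|L|\le1/m$ contribute at most $m^{-2}$ to $h^2$ in total, and the others are of the kind just described.

Under the second condition, cut the line where $p$ or $p_{+t}$ crosses a level $(\eta/t)e^{j\sqrt\eta}$. Use $j=0,1,\dots$ up to the first level that is at least $8/t$. This gives $O(\eta^{-1/2}\log(8/\eta))\le3s$ bins.

If both densities stay between consecutive levels on a bin $I$, then $L$ varies there by at most $2\sqrt\eta$. Such a bin contributes to $h^2$ at most twice its contribution to $h_\pi^2$, plus $C\eta P_{+t}(I)$. On every other bin, one of three cases holds throughout.

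- One density is at least twice the other. This case was covered above.
- Both densities exceed $1.4/t$. This is impossible, because $\{p>1.4/t\}$ is an interval shorter than $t$.
- Both densities are at most $b=2e\eta/t$. These bins contribute at most $\|\min(p,b)-\min(p_{+t},b)\|_1\le2bt\le C\eta$ in total. ∎

**Norm bounds and outliers.** Suppose that $Q([-w,w])\ge\alpha$ and $m\ge CD/\alpha^2$. For $0<t\le w$, some interval $(b-t,b]$ has mass at least $\alpha t/(4w)$. Cutting the line at $b$ and applying (i) gives
$$\Lambda_{a_0}(Q)\le\frac{Cw}{\alpha}\sqrt{\frac Dm}.$$
This is the rate for oblivious outliers. We may always take $\alpha=1/3$ and $w=\operatorname{median}_i|e_i|+\sigma$. For $m\le d$, Corollary 1 then gives (1), with the root mean square of the noise replaced by its median magnitude.

**Uniform noise.** For the uniform law on $[-1,1]$, cutting at $-1+t$ gives $h_\pi^2\ge t/2$ for $t\le2$. The error is therefore $O(D/m)$ once $m\ge CD$.

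**Repeated values.** Suppose that at least $Cs$ entries of $\mathbf e$ take values that each occur at least $C\log m$ times. By (ii), an $s$-sparse target is recovered exactly with probability at least $1-1/m$. The repeated values need not be known, and the other entries are arbitrary.

**Shape classes.** The first condition in (iii) holds with $J=1$ for all log-concave densities, and with $J\le2$ for Student densities. The second covers every unimodal density, symmetric or not. It contrasts with the impossibility result of Compton and Valiant (2025) for a single location parameter.

## 6 Conclusion and Future Work

For Gaussian measurements, one decoder adapts to every fixed noise vector. Its error is governed by an entropy increment of the effective noise law. In the sparse regime, it matches an oracle for the least favorable nearby law, up to constant factors in the error and in the number of measurements.

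The result has limits. The benchmark sees the noise only through interval counts, so it gives no credit for finer structure, such as entries that lie on a very fine lattice. The lower bound concerns the term $\Lambda(Q)$, and we do not prove that the term $\|(\mathbf x_*-\mathbf x_*^s)^s\|_2$ is necessary on each instance. Identity (2) is applied through Gaussian independence, so other sensing matrices need a new argument. Finally, the decoder searches exponentially many candidates. It would be valuable to determine for which noise vectors a polynomial-time homotopy, learning its loss from the current residuals, can reach the critical radius.
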